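# The Best Noising Process for Diffusive Classification: An Exact Stability Barrier and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a classification loss across noise levels (DiffCLF) to denoising score matching makes the true energies the unique minimizer, for a very general class of noising processes. We ask how strong this guarantee can become when the process is chosen well. We measure it by the *stability constant* $\kappa$: the worst ratio, over all models, of the truncated squared log-density error on the data to the excess population loss, with score-matching weights normalized to mean one.

For data with a finite second moment and a noise floor $\sigma>0$, we give an exact variational formula for the infimum of $\kappa$ over all processes, time samplers, numbers of levels and classification weights. For $d$ independent fair signs and $\sigma^2\le c/\log d$, the infimum has order $\sqrt d$. An explicit process that damps about $\sqrt d$ random coordinates attains this order, whereas every isotropic Gaussian diffusion has $\kappa\gtrsim d/\log d$.

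In general, the optimum is controlled by the *spread*, the largest variance of a 1-Lipschitz function. It is at least the spread of the noisy data. In every dimension it is at most $(6\sigma+12S/\sigma)^2$, where $S$ is the spread of the clean data. A construction from graphs of large girth shows that it is not $O(\sigma^2+S)$.

## 1 Introduction

An energy-based generative model should assign the right relative weight to separated regions of the data. Score matching does this poorly, because changing those weights barely changes the score (Wenliang & Kanagawa, 2021). The damage is measured by the Poincaré constant of the data, which can be exponential in the squared distance between modes (Koehler et al., 2023).

OuYang, Grenioux and Hernández-Lobato (2026) address this with DiffCLF. Their loss asks the learned energies to recognize the noise level of a sample. They prove that DiffCLF and denoising score matching (DSM) together identify the true marginals. Their loss needs only samples from each level, so it applies to almost any process that starts at the data.

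Uniqueness does not say how accurate the energies are when the loss is merely small. The freedom to choose the process therefore raises a design question: what is the best quantitative guarantee that any choice can provide?

**Our contributions.** All results concern population losses and an unrestricted model class.

- We prove a lower bound on the stability constant that holds for every process, and show that it is exactly the infimum. Two levels and binary classification approach it (Proposition 3.1).
- We bound the optimum by the concentration of Lipschitz functions, without convexity and without dependence on the dimension (Proposition 3.2).
- We construct distributions for which the optimum exceeds the concentration bound by an unbounded factor (Proposition 3.3).
- For weakly dependent binary data at a small noise floor, we prove a $\sqrt d$ law with an explicit process. Isotropic Gaussian diffusions miss it by a factor of order at least $\sqrt d/\log d$ (Proposition 5.1).

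## 2 Preliminary

### 2.1 General framework

Let $\pi$ be a law on $\mathbb R^d$ with finite second moment, and let $Z$ be an independent standard Gaussian vector. Write $\mu_s=\mu*\mathcal N(0,s^2I)$ and $P_sf(x)=\mathbb Ef(x+sZ)$. The target is $p=\pi_\sigma$, for a fixed $\sigma>0$. The letters $c,C$ denote positive universal constants.

A **design** consists of:

- a process $Y_t=X_t+\gamma(t)Z$ with marginals $p_t$, where $X_0\sim\pi$ and $\gamma(t)\ge\gamma(0)=\sigma$;
- a probability law $\rho$ for the time used in DSM;
- a number $N\ge2$, a law for the times $t_{1:N}$ used in classification, and a weight $\lambda\ge0$.

Any DSM weighting with mean one can be absorbed into $\rho$. We allow $\rho$ to have atoms, as on a time grid.

A **model** is an unnormalized family $\hat p_t=p_te^{f_t}$, with each $f_t$ locally Lipschitz. Its excess DSM loss is

$$
\mathcal E_{\rm DSM}=\mathbb E_{t\sim\rho}\,\mathbb E_{p_t}|\nabla f_t|^2 .
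$$

Its excess classification loss is $\mathcal E_{\rm clf}=\mathcal L_{\rm clf}(\hat p)-\mathcal L_{\rm clf}(p)$, where

$$
\mathcal L_{\rm clf}(\hat p)=-\mathbb E_{t_{1:N}}\frac1N\sum_{i=1}^N\mathbb E_{Y\sim p_{t_i}}\log\frac{\hat p_{t_i}(Y)}{\sum_j\hat p_{t_j}(Y)} .
$$

**Example 1: Diffusion models.** Here $X_t=\alpha(t)X_0$ for a scalar schedule $\alpha$. We call these designs isotropic Gaussian diffusions.

**Example 2: A single bridge.** Fix a law $\mu$ and $\eta\in(0,\frac12]$. Use the two levels

$$
p_0=p,\qquad p_1=\eta p+(1-\eta)\mu_\sigma ,
$$

with probabilities $\eta$ and $1-\eta$. Classify $N=2$ independently drawn times.

### 2.2 What should be measured?

Let $H(u)=\min(u^2,1)$. The error of the learned energy on the data is

$$
\operatorname{Err}(\hat p)=\inf_{a\in\mathbb R}\mathbb E_pH(f_0-a).
$$

We truncate because the logistic loss grows only linearly. The **stability constant** $\kappa\in[0,\infty]$ of a design is the least number such that

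$$
\operatorname{Err}(\hat p)\le\kappa\,(\mathcal E_{\rm DSM}+\lambda\mathcal E_{\rm clf})\qquad\text{for every model}. \tag{1}
$$

This is the quantitative form of uniqueness. When $\lambda=0$, the levels decouple and $\kappa$ is at least the Poincaré constant of $p$.

### 2.3 On the limitation of classification

OuYang et al. note that a factor common to all levels leaves the classifier unchanged. Take $f_t=\epsilon f$ for all $t$, with $f$ bounded and Lipschitz. Then $\mathcal E_{\rm clf}=0$, and $\operatorname{Err}=\epsilon^2\operatorname{Var}_pf$ for small $\epsilon$. Thus (1) implies

$$
\operatorname{Var}_pf\le\kappa\int|\nabla f|^2\,d\bar p,\qquad \bar p=\mathbb E_{t\sim\rho}\,p_t . \tag{2}
$$

Truncation extends (2) to all Lipschitz $f$.

All our lower bounds come from (2). They therefore persist if classification is replaced by any loss that sees only the ratios $\hat p_t(y)/\hat p_s(y)$ at a common point $y$. This includes the Bregman variants of DiffCLF and time score matching.

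## 3 The best design

For a vector-valued map $F$, write $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$ and $\|\nabla F\|^2=\sum_j|\nabla F_j|^2$. Define

$$
\Lambda_\sigma(\pi)=\sup\Big\{\operatorname{Var}_{\pi_\sigma}F:\ k\ge1,\ F:\mathbb R^d\to\mathbb R^k\text{ Lipschitz},\ P_\sigma\|\nabla F\|^2\le1\Big\}.
$$

For $\sigma=0$, the constraint means $\|\nabla F\|\le1$ almost everywhere. The **spread** of a law $\nu$ is

$$
S(\nu)=\sup\{\operatorname{Var}_\nu f:\ f:\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\}.
$$

**Proposition 3.1 (Exact barrier).** *For every $\pi$ with finite second moment and every $\sigma>0$,*

$$
\inf_{\text{designs}}\kappa=\Lambda_\sigma(\pi)\ \ge\ S(p).
$$

*Moreover, some single-bridge design with $\eta=\frac12$ and $\lambda=1$ has $\kappa\le4\Lambda_\sigma(\pi)+48$.*

Once the process is optimized, additional levels do not improve stability. The next result compares the optimum with a familiar scalar quantity.

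**Proposition 3.2 (Concentration suffices).** *Under the same assumptions, with $S=S(\pi)$:*

1. $\Lambda_\sigma(\pi)\le(6\sigma+12S/\sigma)^2$.
2. $\Lambda_\sigma(\pi)\le\sigma^2+288\sqrt d\,S$.
3. *If $\pi$ is supported on $K\ge2$ points, then* $\Lambda_\sigma(\pi)\le\sigma^2+C\sqrt{\log K}\,S$.

These bounds apply when $\sigma^2\ll S$, where the modes of $p$ may remain separated. The Poincaré constant of $p$ can then be exponential in $S/\sigma^2$. With the right process, classification always reduces the cost to a quadratic in $S$.

At the other extreme, the Poincaré constant of a log-concave $p$ is at most $CS(p)$ (Milman, 2009). There, no design improves on score matching by more than a constant factor.

It is natural to guess that the spread gives the right order in general. This is false.

**Proposition 3.3 (Concentration is not the exact answer).** *For arbitrarily large $d$ there is a finitely supported $\pi$ on $\mathbb R^d$ such that, for all sufficiently small $\sigma>0$,*

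$$
\Lambda_\sigma(\pi)\ \ge\ c\,\frac{\sqrt{\log d}}{(\log\log d)^2}\,\big(\sigma^2+S(\pi)\big).
$$

Since $S(p)\le\sigma^2+S(\pi)$, the bound $\Lambda_\sigma(\pi)\ge S(p)$ can be loose by an unbounded factor. All proofs are in the appendix.

## 4 Connection to other works

### 4.1 Learning energies

Koehler et al. (2023) relate score matching to isoperimetry. Qin and Risteski (2024) obtain polynomial sample complexity for one annealed loss on Gaussian mixtures with shared covariance. Dennehy et al. (2026) and Lütke Schwienhorst et al. (2026) study parameter recovery by DSM when all levels come from one parametrized data law. Here the levels of the model are unconstrained, and we optimize over the process for each data law.

Mixing the data with an auxiliary distribution is due to Zhang et al. (2022), and Example 2 implements their idea through a classifier. Guth et al. (2025) combine space and time scores. Yu et al. (2026) explain heuristically why spatial and temporal information complement each other. They also propose losses that compare different points at different times, which our lower bounds do not cover.

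### 4.2 Optimizing a spectral gap

The duality in Proposition 3.1 is the standard argument behind Pietsch domination. It parallels the duality between fastest mixing and maximum variance unfolding (Sun et al., 2006). Cui et al. (2024) optimize Poincaré inequalities over matrix-valued weights, whereas DSM supplies only a scalar weight.

The spread comes from Alon et al. (1998). On graphs, Gaussian projection turns vector test functions into scalar ones, losing the logarithm of the size or degree (Louis et al., 2013; Olesker-Taylor & Zanetti, 2022; Kwok et al., 2022). We combine that projection with a PAC-Bayesian change of measure, as in Catoni and Giulini (2017). In Euclidean space this gives a dimension-free bound, and it replaces the loss $\log K$ by $\sqrt{\log K}$.

Proposition 3.3 combines homology covers (Arzhantseva et al., 2012) with quotients by codes (Khot & Naor, 2006). Its spectral estimate follows the frustration argument of Bandeira et al. (2013).

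## 5 Examples

**Two modes.** Let $\pi$ have two atoms at distance $D$, with weights $w$ and $1-w$. A linear test function and inequality (3) below give

$$
\inf\kappa=\sigma^2+w(1-w)D^2 .
$$

In the two-mode benchmark of OuYang et al., $D^2$ is proportional to $d$. No design avoids a stability constant of order $d$ there.

**Many two-state coordinates.** Say that $\pi$ has Efron–Stein constant $\tau$ if

$$
\operatorname{Var}h(X)\le\tau\sum_i\mathbb E\operatorname{Var}\big(h(X)\mid X_{-i}\big)\qquad\text{for all }h .
$$

Product laws have $\tau=1$. For $\tau\le d-1$, set $\epsilon=\sqrt{(1+\tau)/d}$ and define the **sparse bridge** $\mu=\frac12(\mu^{(1)}+\mu^{(2)})$ as follows.

1. Draw $X\sim\pi$ and independent $U_1,\dots,U_d$. Each $U_i$ is uniform on $[0,1]$ with probability $\epsilon$, and equals $1$ otherwise.
2. Let $\mu^{(1)}$ be the law of the coordinatewise product $UX$.
3. Obtain $U'$ by replacing one uniformly chosen coordinate of $U$ with a fresh uniform variable. Let $\mu^{(2)}$ be the law of a uniform point on the segment from $X$ to $U'X$.

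Sampling this bridge requires one data point.

**Proposition 5.1 (Square-root law).** *Let $d\ge3$ and $\sigma^2\le c_0/\log d$, for a small universal $c_0$. Let $\pi$ be a law on $\{-1,1\}^d$, and put $v=\frac1d\sum_i\operatorname{Var}X_i$.*

1. *Every design has $\kappa\ge v\sqrt d/64$.*
2. *If $\pi$ has Efron–Stein constant $\tau\le d-1$, the sparse bridge with $\eta=\frac12$ and $\lambda=1$ has $\kappa\le16\sqrt{(1+\tau)d}+48$.*
3. *Every isotropic Gaussian diffusion has $\kappa\ge cv\,d/\log d$.*

For independent fair signs, this gives:

| Design | Stability constant |
|---|---|
| Any isotropic Gaussian diffusion, any $N$ and $\lambda$ | at least $cd/\log d$ |
| Sparse bridge, $N=2$, $\lambda=1$ | at most $23\sqrt d+48$ |
| Any design | at least $\sqrt d/64$ |

## 6 Conclusion

The best stability constant available to DSM with diffusive classification is $\Lambda_\sigma(\pi)$. It is polynomially controlled by concentration, and Gaussian diffusions can miss it by a polynomial factor in the dimension.

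The results have the following limits.

- They are not sample-complexity bounds, and $\operatorname{Err}$ does not control mass that a model places away from the data.
- The general optimal bridge depends on $\pi$ and is obtained non-constructively.
- The lower bounds need not hold for restricted models, such as those with a level fixed to a known density.
- We do not know whether the exponent two in Proposition 3.2(1) is optimal. The worst ratio $\Lambda_\sigma/(\sigma^2+S)$ is left between $(\log d)^{1/2-o(1)}$, along a sequence of dimensions, and $O(\sqrt d)$.

# Appendix

**Outline.** Appendix A lists the classical tools. Appendices B.1–B.4 prove Propositions 3.1, 3.2, 3.3 and 5.1, in that order.

## A Additional background

We use the following standard results.

- **Ky Fan's lemma.** Consider a convex family of continuous affine functions on a compact convex set. If each is nonnegative somewhere, then all are nonnegative at a common point.
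- **Entropy inequality.** For bounded $\varphi$, $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^\varphi$.
- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Johnson–Lindenstrauss lemma.** Any $K$ Euclidean points admit a map $J$ into $\mathbb R^k$, for every $k\ge C\log K$, with $|x-x'|\le|Jx-Jx'|\le2|x-x'|$.
- **Lubotzky–Phillips–Sarnak graphs.** There are connected 6-regular graphs with arbitrarily many edges $n$, girth at least $c\log n$, and $\operatorname{Var}\varphi\le C_0\,\mathbb E_{bb'}(\varphi(b)-\varphi(b'))^2$ for all $\varphi$. Here vertices and edges are sampled uniformly, and $C_0$ is universal.

We also use three elementary facts. First, conditioning on $X_0$ and applying the Gaussian Poincaré inequality gives

$$
\operatorname{Var}_pF\le\sigma^2\,\mathbb E_p\|\nabla F\|^2+\operatorname{Var}_\pi P_\sigma F .
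$$

Since $\|\nabla P_\sigma F\|^2\le P_\sigma\|\nabla F\|^2$, it follows that

$$
S(p)\le\sigma^2+S(\pi),\qquad\Lambda_\sigma(\pi)\le\sigma^2+\Lambda_0(\pi)\le\sigma^2+\operatorname{tr}\operatorname{Cov}\pi . \tag{3}
$$

Second, Cauchy–Schwarz gives

$$
\mathbb P(u=0)\ge\tfrac12\quad\Longrightarrow\quad\mathbb Eu^2\le2\operatorname{Var}u . \tag{4}
$$

Third, for finitely supported $\pi$ and a map $J$ as above,

$$
\Lambda_0(\pi)\le\Lambda_0(J_\#\pi),\qquad S(J_\#\pi)\le4S(\pi). \tag{5}
$$

For the first inequality, mollify an admissible $F$ and compose it with a 1-Lipschitz extension of $J^{-1}$. Neither step increases the bound on $\|\nabla F\|$, and the variance changes arbitrarily little. For the second, compose a 1-Lipschitz function with a 2-Lipschitz extension of $J$.

## B Proofs of propositions

### B.1 Proof of Proposition 3.1

**Lemma B.1.** *In Example 2, suppose that $\lambda>0$ and that $\operatorname{Var}_pf\le A\int|\nabla f|^2dp_1$ for all compactly supported Lipschitz $f$. Then*

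$$
\kappa\le\frac A{1-\eta}+\frac{12}{\lambda\eta^2}.
$$

*Proof.* The hypothesis extends to locally Lipschitz $f$. Indeed, truncate $f$ at height $M$, and multiply by a $1/R$-Lipschitz cutoff equal to one on the ball of radius $R$. Let $R\to\infty$ and then $M\to\infty$. Consequently

$$
\operatorname{Var}_pf_1\le\frac A{1-\eta}\,\mathcal E_{\rm DSM}.
$$

Put $b=\log\frac{\hat p_0+\hat p_1}{p_0+p_1}$ and $\phi(u)=e^u-1-u$. Pointwise, $\sum_ip_i(e^{f_i-b}-1)=0$. The excess classification loss of the pair $(0,1)$ is therefore

$$
\frac12\int\sum_{i=0}^1p_i\,\phi(f_i-b)\ \ge\ \frac1{12}\int\min(p_0,p_1)\,H(f_0-f_1)\ \ge\ \frac\eta{12}\,\mathbb E_pH(f_0-f_1).
$$

Here we used $\phi\ge H/3$ and $H(u-u')\le2H(u)+2H(u')$.

Distinct levels are drawn with probability $2\eta(1-\eta)\ge\eta$, and equal levels contribute no excess. Since $\sqrt H$ is subadditive, Minkowski's inequality gives

$$
\sqrt{\operatorname{Err}}\le\sqrt{\frac A{1-\eta}\,\mathcal E_{\rm DSM}}+\sqrt{\frac{12}{\lambda\eta^2}\,\lambda\mathcal E_{\rm clf}} .
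$$

Cauchy–Schwarz concludes the proof. ∎

*Proof of the proposition.* Write $\Lambda=\Lambda_\sigma(\pi)$, which is finite by (3). Scalar 1-Lipschitz functions are admissible, so $\Lambda\ge S(p)$.

**Step 1 (lower bound).** Since $\gamma(t)\ge\sigma$, we have $\bar p=\mu_\sigma$ for some law $\mu$. Summing (2) over the coordinates of an admissible $F$ gives

$$
\operatorname{Var}_pF\le\kappa\int P_\sigma\|\nabla F\|^2d\mu\le\kappa .
$$

**Step 2 (an optimal bridge).** The sub-probability measures on $\mathbb R^d$ form a convex set that is compact in the vague topology. For compactly supported Lipschitz $F$, define

$$
L_F(\mu)=\Lambda\int P_\sigma\|\nabla F\|^2d\mu-\operatorname{Var}_pF .
$$

The integrand is continuous and vanishes at infinity, so $L_F$ is continuous and affine. The family is convex, because $aL_F+(1-a)L_{F'}$ corresponds to the map $(\sqrt aF,\sqrt{1-a}F')$. By the definition of $\Lambda$, each $L_F$ is nonnegative at the Dirac mass on a maximizer of its integrand.

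Ky Fan's lemma gives one $\mu$ at which all $L_F$ are nonnegative. Adding mass preserves this, so we may take $\mu$ to be a probability measure.

**Step 3 (the design).** Use this $\mu$ in Example 2. Lemma B.1 applies with $A=\Lambda/(1-\eta)$, so

$$
\kappa\le\frac\Lambda{(1-\eta)^2}+\frac{12}{\lambda\eta^2}.
$$

Letting $\lambda\to\infty$ and then $\eta\to0$ gives the infimum. Taking $\eta=\frac12$ and $\lambda=1$ gives $4\Lambda+48$. ∎

### B.2 Proof of Proposition 3.2

**Lemma B.2.** *Let $s>0$, and let $F:\mathbb R^d\to\mathbb R^k$ be Lipschitz with $P_s\|\nabla F\|^2\le1$. Then*

$$
\sqrt{\operatorname{Var}_\pi P_sF}\le5s+12S(\pi)/s .
$$

*Proof.* By scaling, take $s=1$. Write $S=S(\pi)$ and $G=P_1F$. Draw $g\sim\mathcal N(0,I_k)$ and set

$$
h=\langle g,G\rangle,\qquad\xi=\frac{|\sum_jg_j\nabla F_j|^2}{\|\nabla F\|^2},\qquad A=4\log P_1e^{\xi/4},
$$

with $\xi=0$ where $\nabla F=0$. At any other point, $\xi$ is a convex combination of $\chi_1^2$ variables. Two applications of Jensen's inequality give $\mathbb E_ge^{\xi/4}\le\sqrt2$ and $\mathbb E_gA(x)\le2\log2$.

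**Step 1 (a bound uniform in $x'$).** Apply Cauchy–Schwarz, and then the entropy inequality between $\mathcal N(x',I)$ and $\mathcal N(x,I)$. For all $x,x'$,

$$
|\nabla h(x')|^2\le P_1\|\nabla F\|^2(x')\;P_1\xi(x')\le2|x-x'|^2+A(x).
$$

Integrating along a segment of length $r=|x-x'|$ yields

$$
|h(x)-h(x')|\le\frac{r^2}{\sqrt2}+r\sqrt{A(x)}\le|x-x'|^2+A(x). \tag{6}
$$

**Step 2 (first moment).** Let $a$ be a median of $h$ under $\pi$, and put $B_-=\{h\le a\}$ and $B_+=\{h\ge a\}$. By (6),

$$
|h(x)-a|\le\operatorname{dist}(x,B_-)^2+\operatorname{dist}(x,B_+)^2+A(x).
$$

By (4), each squared distance has mean at most $2S$. Hence

$$
\mathbb E_\pi|h-\mathbb E_\pi h|\le2\,\mathbb E_\pi|h-a|\le8S+2\,\mathbb E_\pi A .
$$

Average over $g$, using $\mathbb E|\langle g,u\rangle|\ge0.79|u|$. This gives $\mathbb E_\pi|G-\mathbb E_\pi G|\le11S+4$.

**Step 3 (second moment).** The scalar function $|G-\mathbb E_\pi G|$ is 1-Lipschitz, so its variance is at most $S$. Therefore

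$$
\sqrt{\operatorname{Var}_\pi G}\le\sqrt S+11S+4\le12S+5 . \qquad ∎
$$

*Proof of the proposition.* The variance decomposition preceding (3) and Lemma B.2 give $\Lambda_\sigma\le\sigma^2+(5\sigma+12S/\sigma)^2$. This implies part 1.

If $\|\nabla F\|\le1$, then $|F-P_sF|\le s\sqrt d$, and Lemma B.2 applies for every $s>0$. Thus

$$
\sqrt{\Lambda_0(\pi)}\le\inf_{s>0}\big(6s\sqrt d+12S/s\big)=\big(288\sqrt d\,S\big)^{1/2}.
$$

Together with (3), this proves part 2. For part 3, apply the same bound to $J_\#\pi$ in dimension $O(\log K)$, and use (5). ∎

### B.3 Proof of Proposition 3.3

We place the data on the vertices of a graph that is locally a tree. A spectral gap makes scalar Lipschitz functions concentrate. The tree structure lets us extend the identity on the data to a map with small $\|\nabla F\|$.

Throughout, $m$ is a large integer, $\theta=e^{-1/m}$, and $d_G$ is graph distance.

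#### B.3.1 Lemmata

**Lemma B.3.** *For arbitrarily large $m$ there are a connected 6-regular graph with vertex set $V$, where $\log|V|\le e^{Cm\log m}$, and unit vectors $(\Phi(v))_{v\in V}$, such that:*

- *(a) the girth is at least $10m\log m$;*
- *(b) $|\langle\Phi(u),\Phi(v)\rangle-\theta^{d_G(u,v)}|\le m^{-5}$ for all $u,v$;*
- *(c) $\operatorname{Var}f\le Cm\log m\;\mathbb E_{uv}(f(u)-f(v))^2$ for all $f$, where $uv$ is a uniform edge.*

*Proof.* Take a Lubotzky–Phillips–Sarnak graph $B$ with $n$ edges and girth $\ell$, and put $m=\lfloor\ell/(10\log\ell)\rfloor$. Counting the vertices of a ball gives $\ell\le C\log n$. Hence $\log n\asymp\ell\asymp m\log m$. Also $\ell\ge10m\log m$, so $\theta^\ell\le m^{-10}$.

**Step 1 (a random code).** Identify edge sets with vectors in $\mathbb F_2^n$, and write $|x|$ for Hamming weight. Let $\mathcal Z$ be the cycle space. It has dimension at least $2n/3$, and $\mathcal Z^\perp$ is the space of cuts.

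Let $\mathcal C$ be spanned by $k=\lfloor n/(20m)\rfloor$ independent uniform elements of $\mathcal Z$. Outside a spanning tree, the coordinates of a uniform element of $\mathcal Z$ are independent fair bits. Therefore

$$
\mathbb E\sum_{z\in\mathcal C\setminus\{0\}}\theta^{|z|/2}\le2^k\Big(\frac{1+\sqrt\theta}2\Big)^{2n/3}\le e^{-n/(11m)} .
$$

A vector that is not a cut lies in $\mathcal C^\perp$ with probability $2^{-k}$. For $\beta=c/(m\log m)$ with $c$ small, at most $(e/\beta)^{\beta n}\le2^{k/2}$ vectors have weight at most $\beta n$. We can thus fix $\mathcal C$ so that

$$
\sum_{z\in\mathcal C\setminus\{0\}}\theta^{|z|/2}\le m^{-10},\qquad|a|>\beta n\ \text{ for all }a\in\mathcal C^\perp\setminus\mathcal Z^\perp . \tag{7}
$$

**Step 2 (the graph).** Fix a vertex $b_0$ of $B$. Let $V$ consist of the pairs $(b,x+\mathcal C)$ for which the edge set $x$ has boundary $b_0+b$ modulo two. For each edge $e=bb'$, join $(b,x+\mathcal C)$ to $(b',x+e+\mathcal C)$.

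This graph covers $B$, which proves (a). It is connected because closed walks at $b_0$ generate $\mathcal Z$. Also $|V|\le2^n$.

**Step 3 (the vectors).** Define

$$
\mathcal K(u,v)=\sum_{z\in\mathcal C}\theta^{|x_u+x_v+z|}.
$$

This kernel is positive semidefinite, since both $\theta^{|\cdot|}$ and $1_{\mathcal C}$ have nonnegative Fourier transforms.

Let $y$ have least weight in $x_u+x_v+\mathcal C$. For $z\in\mathcal C$ we have $|z|\le|y+z|+|y|\le2|y+z|$. By (7), $0\le\mathcal K(u,v)-\theta^{|y|}\le m^{-10}$.

Projecting a path to $B$ shows that $|y|\le d_G(u,v)$. If $|y|<\ell$, then $y$ is a forest with at most two vertices of odd degree. It is then empty or a path, and its lift joins $u$ to $v$. So either $|y|=d_G(u,v)$, or both are at least $\ell$. Dividing $\mathcal K$ by its constant diagonal and taking Gram vectors proves (b).

**Step 4 (the gap).** Fourier decomposition on the fibres splits the functions on $V$ into orthogonal spaces that are invariant under the adjacency operator. These spaces are

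$$
\big\{(b,x+\mathcal C)\mapsto(-1)^{\langle a,x\rangle}\varphi(b)\big\},\qquad a\in\mathcal C^\perp/\mathcal Z^\perp .
$$

For $a=0$, use the gap of $B$. Otherwise normalize $\mathbb E\varphi^2=1$ and put

$$
\mathcal D=\mathbb E_{e=bb'}\big(\varphi(b)-(-1)^{a_e}\varphi(b')\big)^2 .
$$

We must show that $\mathcal D\ge c\beta$, so we may assume $C_0\mathcal D\le\frac14$. Since $\operatorname{Var}|\varphi|\le C_0\mathcal D$, we have $\mathbb E|\varphi|\ge\sqrt3/2$. Chebyshev's inequality then gives $\mathbb P(|\varphi|<\frac12)\le8C_0\mathcal D$.

Add to $a$ the cut of $\{\varphi<0\}$, and call the result $a'$. On an edge of $a'$, the integrand of $\mathcal D$ equals $(|\varphi(b)|+|\varphi(b')|)^2$. This is at least one unless an endpoint has $|\varphi|<\frac12$. By (7),

$$
\beta<|a'|/n\le(1+16C_0)\,\mathcal D . \qquad ∎
$$

**Lemma B.4.** *For the vectors of Lemma B.3, there is a Lipschitz map $F$ on their span such that $F(\Phi(v))=\Phi(v)$ for all $v$, and $\|\nabla F\|^2\le C\log m$ almost everywhere.*

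*Proof.* **Step 1 (edge coordinates).** For an oriented edge $e=(e^-,e^+)$, with reverse $\bar e$, put

$$
u_e=\frac{\Phi(e^+)-\theta\,\Phi(e^-)}{1-\theta^2}.
$$

Say that $v$ is *ahead* of $e$ if it is closer to $e^+$ than to $e^-$. By (a), a vertex equidistant from both endpoints is at distance at least $5m\log m-1$. Hence (b) gives

$$
\langle u_e,\Phi(v)\rangle=\theta^{d_G(v,e^+)}\,1\{v\text{ ahead of }e\}+O(m^{-4}). \tag{8}
$$

Let $Q$ be a non-backtracking path of length $|Q|\le m$. By (8), the vectors $(u_a)_{a\in Q}$ have squared norms $(\frac12+o(1))m$ and pairwise inner products $O(m^{-3})$. Thus $|\sum_{a\in Q}u_a|^2\le m|Q|$. The function

$$
R_e(z)=\max_Q\ |Q|^{-1/2}\Big(\sum_{a\in Q}\big(\langle u_a,z\rangle-0.4\big)\Big)_+
$$

is therefore $\sqrt m$-Lipschitz, where the maximum is over such paths with first edge $e$.

**Step 2 (few edges are active).** Let $z=\sum_v\nu(v)\Phi(v)$ lie in the convex hull $\mathcal H$ of the vectors. Put $M(z)=\max_v\langle z,\Phi(v)\rangle$. If $M(z)\ge0.99$, call any maximizer $o$ a *centre* of $z$.

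The ball of radius $4m\log m$ about $o$ is a tree. Let $e$ point away from $o$, at depth $t=d_G(o,e^+)\le m/10$. Call $e$ *active* if $R_e(z)>0$. We claim:

- (i) $R_{\bar e}(z)\ge\sqrt t/25$.
- (ii) At most two edges of each depth are active, and every active edge has depth below $m/25$.

For (i), let $a_1=\bar e,\dots,a_t$ be the path from $e^+$ to $o$. Maximality of $o$ gives

$$
\langle u_{a_t},z\rangle\ge\frac{M(z)}{1+\theta}\ge0.495 .
$$

A vertex of the ball that is ahead of $a_t$ is also ahead of $a_i$, and its distance to $a_i^+$ is larger by $t-i$. Vertices outside the ball contribute $O(m^{-4})$. So (8) gives

$$
\langle u_{a_i},z\rangle\ge0.495\,e^{-1/10}-o(1)\ge0.44 .
$$

This proves (i).

For (ii), let $V_e$ consist of $e^+$ and its descendants in the ball. If $e$ is active, some edge $a$ on a path of length at most $m$ starting with $e$ has $\langle u_a,z\rangle>0.4$. Every vertex ahead of $a$ and within distance $3m\log m$ of $a^+$ lies in $V_e$. By (8), $\nu(V_e)>\frac13$.

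The sets $V_e$ of a given depth are disjoint, so at most two edges of that depth are active. Moreover,

$$
0.99\le\langle z,\Phi(o)\rangle\le1-\tfrac13(1-\theta^t)+m^{-5},
$$

which forces $t<m/25$.

**Step 3 (the map).** Put $w_e=R_e/(R_e+R_{\bar e})$ and $\Delta_e=\Phi(e^+)-\Phi(e^-)$. For $z$ with centre $o$, define

$$
T(z)=\Phi(o)+\sum_ew_e(z)\,\Delta_e .
$$

The sum runs over edges pointing away from $o$, of depth at most $m/10$. The denominators are at least $1/25$ by (i).

This value does not depend on the centre. Two centres $o,o'$ satisfy $|\Phi(o)-\Phi(o')|^2\le0.08$, so $d_G(o,o')<m/20$. Edges off the path joining them have the same orientation from both. By (ii), those that are active occur in both sums. On the path, $w_e+w_{\bar e}=1$, so the two expressions agree by telescoping.

Define $F(z)=100\,(M(z)-0.99)_+\,T(z)$ on $\mathcal H$, with value zero where there is no centre. This map is continuous, and it is Lipschitz on each of finitely many closed convex pieces covering $\mathcal H$. It is therefore Lipschitz. Extend it by composing with the Euclidean projection onto $\mathcal H$.

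At $z=\Phi(o)$ we may take $\nu=\delta_o$, so no edge is active. Hence $F(\Phi(o))=\Phi(o)$.

**Step 4 (the gradient).** Regard all functions as composed with the projection, and consider the points whose projection has centre $o$. Almost everywhere on this set, $\nabla w_e=0$ for inactive edges. For an active edge of depth $t$, (i) gives

$$
|\nabla w_e|\le\frac{\sqrt m}{R_e+R_{\bar e}}\le25\sqrt{m/t}.
$$

By (b), $|\Delta_e|^2\le2/m+O(m^{-5})$. Distinct edges in the sum satisfy

$$
|\langle\Delta_e,\Delta_{e'}\rangle|\le(1-\theta)^2+O(m^{-5})\le2/m^2 .
$$

There are at most $2m/25$ active edges, so their Gram matrix has norm at most $3/m$. It follows that $|T|\le2$ and

$$
\|\nabla T\|^2\le\frac3m\sum_{t\le m/25}2\cdot\frac{625\,m}t\le C\log m .
$$

The scalar factor in $F$ lies in $[0,1]$ and is 100-Lipschitz. The product rule finishes the proof. ∎

#### B.3.2 Proof of the proposition

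Let $\pi$ be uniform on $\Phi(V)$. By (a), a ball of radius $m$ contains a vanishing fraction of the vertices. So (b) gives $|\mathbb E\Phi|^2\le e^{-1}+o(1)$, and hence $\operatorname{tr}\operatorname{Cov}\pi\ge\frac12$. By Lemma B.4,

$$
\Lambda_0(\pi)\ge c/\log m .
$$

Now let $f$ be 1-Lipschitz with median zero, and put $B_\pm=\{v:\pm f(\Phi(v))\ge0\}$. Since $|\Phi(u)-\Phi(v)|^2\le3d_G(u,v)/m$,

$$
f(\Phi(v))^2\le\frac3m\big(d_G(v,B_-)+d_G(v,B_+)\big).
$$

By (c) and (4), each of these distances has mean at most $C\sqrt{m\log m}$. Therefore

$$
S(\pi)\le C\sqrt{\frac{\log m}m},\qquad\frac{\Lambda_0(\pi)}{S(\pi)}\ge\frac{c\sqrt m}{(\log m)^{3/2}} .
$$

By (5), we can move $\pi$ to dimension $d=\lceil e^{Cm\log m}\rceil$ and lose at most a factor four in this ratio. The ratio is then at least $c\sqrt{\log d}/(\log\log d)^2$.

Finally, a map admissible for $\Lambda_0$ is admissible for every $\Lambda_\sigma$. Thus $\liminf_{\sigma\to0}\Lambda_\sigma\ge\Lambda_0$. Since $S(\pi)>0$, the claim holds for all small $\sigma$. ∎

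### B.4 Proof of Proposition 5.1

Let $\psi(u)=\max(-1,\min(1,2u))$, and take $c_0=10^{-5}$.

**Part 1.** Define

$$
\delta(y)^2=\sum_i\big(\tfrac34-|y_i|\big)_+^2,\qquad F_i(y)=\psi(y_i)\Big(1-\frac{\delta(y)}r\Big)_+,\qquad r^2=\frac{\sqrt d}8 .
$$

The function $\delta$ is 1-Lipschitz. Where $\delta\le r$, at most $16r^2$ coordinates satisfy $|y_i|<\frac12$. Hence

$$
\|\nabla F\|^2\le128r^2+2d/r^2=32\sqrt d .
$$

The event $\{\sigma\max_i|Z_i|\le\frac14\}$ is independent of $X$ and has probability at least $\frac12$. On it, $F(X+\sigma Z)=X$. Thus $\operatorname{Var}_pF\ge vd/2$. Summing (2) over the coordinates gives $\kappa\ge v\sqrt d/64$.

**Part 2.** Let $h$ be smooth, and put $I=\{i:U_i\ne1\}$. Since $|X-UX|^2\le|I|$,

$$
\big(h(X)-h(UX)\big)^2\le|I|\int_0^1\big|\nabla h\big(X+s(UX-X)\big)\big|^2ds .
$$

For any $\varphi\ge0$, we have $\mathbb E[|I|\varphi(U)]=\epsilon d\,\mathbb E\varphi(U')$. Therefore

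$$
\mathbb E\big(h(X)-h(UX)\big)^2\le\epsilon d\int|\nabla h|^2d\mu^{(2)} . \tag{9}
$$

Let $D_i$ be $h(UX)$ minus the value of $h$ at the same point with coordinate $i$ set to zero. The subtracted term depends on neither $U_i$ nor $X_i$. Apply Efron–Stein in $U$ conditionally on $X$, and apply the hypothesis on $\pi$ to $\mathbb E[h(UX)\mid X]$. This gives

$$
\operatorname{Var}h(UX)\le(1+\tau)\sum_i\mathbb ED_i^2 .
$$

Integrating $\partial_ih$ along coordinate $i$ shows that

$$
\mathbb ED_i^2\le\mathbb E\big[\partial_ih(UX)^2\mid i\in I\big]\le\epsilon^{-1}\,\mathbb E\,\partial_ih(UX)^2 .
$$

Combining these bounds with (9) and the choice of $\epsilon$,

$$
\operatorname{Var}_\pi h\le A_0\int|\nabla h|^2d\mu,\qquad A_0=4\sqrt{(1+\tau)d}.
$$

Now take $h=P_\sigma f$, with $f$ compactly supported and Lipschitz. Since $p_1=\frac12(p+\mu_\sigma)$ and $\sigma^2\le A_0$,

$$
\operatorname{Var}_pf\le\sigma^2\int|\nabla f|^2dp+A_0\int|\nabla f|^2d\mu_\sigma\le2A_0\int|\nabla f|^2dp_1 .
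$$

Lemma B.1 gives $\kappa\le4A_0+48$.

**Part 3.** Relabel the coordinates so that $\operatorname{Var}X_1\ge v$. Put

$$
s^2=\frac1{288\log d},\qquad r^2=\frac{s^2(d-1)}8,\qquad\delta(y)^2=\sum_{i\ge2}(|y_i|-1)^2 .
$$

Let $\chi$ equal one on $[0,r/2]$, vanish on $[r,\infty)$, and be linear in between. The function $f(y)=\psi(y_1)\chi(\delta(y))$ satisfies, almost everywhere,

$$
|\nabla f|^2\le4\cdot1\{|y_1|<\tfrac12,\ \delta(y)<r\}+4/r^2 .
$$

At any level $Y=\alpha X+\gamma Z$, the variables $|Y_i|$ are independent copies of $|\zeta|$, where $\zeta\sim\mathcal N(|\alpha|,\gamma^2)$. There are two cases.

*Case 1: $\mathbb P(\,||\zeta|-1|\le s)\ge\frac34$.* Then $\mathbb P(|\zeta-1|\le s)\ge\frac38$. Bounding the Gaussian density gives $\gamma\le3s$. Since $\mathbb P(Z_1>1)<\frac38$, we also have $|\alpha|\ge1-s-\gamma\ge\frac34$. Hence

$$
\mathbb P(|Y_1|<\tfrac12)\le e^{-1/(32\gamma^2)}\le1/d .
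$$

*Case 2: $\mathbb P(\,||\zeta|-1|>s)>\frac14$.* By Hoeffding's inequality, except with probability $e^{-(d-1)/32}$, at least $(d-1)/8$ indices $i\ge2$ satisfy $||Y_i|-1|>s$. In that event, $\delta(Y)\ge r$.

In both cases $\mathbb E|\nabla f(Y)|^2\le C\log d/d$, uniformly in $\alpha$ and $\gamma$.

At the data level, $\delta(X+\sigma Z)\le\sigma|Z_{2:d}|$. By Markov's inequality, the event

$$
\{\sigma|Z_{2:d}|\le r/2,\ \sigma|Z_1|\le\tfrac12\}
$$

has probability at least $1-32\sigma^2/s^2-4\sigma^2\ge\frac12$. It is independent of $X$, and on it $f(X+\sigma Z)=X_1$. Thus $\operatorname{Var}_pf\ge v/2$, and (2) gives $\kappa\ge cv\,d/\log d$. ∎
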